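\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Matrix-Type Martingale Concentration Fails for Tensors of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for tensor decomposition require the accumulated noise to be small in spectral norm. For $n\times n$ matrices, a sum of $M$ bounded martingale differences has norm $O(\sqrt{M\log n})$. We show that tensors of arbitrary order obey no such inequality, even if the logarithm is replaced by any polynomial in the logarithm of the number of entries. For each fixed order $p$ we construct a martingale of symmetric tensors, with increments of spectral norm at most one, whose norm grows linearly for $\Omega_p((\log n)^{\lfloor\log_2 p\rfloor})$ steps on every sample path. Consequently, the dimension factor in an Azuma inequality must be superpolynomial already at order four. The von Neumann entropy and the regret bound of matrix multiplicative weights also have no analogues of comparable strength for arbitrary order. The construction uses nested Gaussian sketches. It does not settle the corresponding question for independent sums.
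\end{abstract}

\section{Introduction}

The robust tensor power method recovers the components of an orthogonally decomposable tensor from a perturbed copy \cite{agh14,wa16}, and sketching makes its iterations faster \cite{wtsa15}. Deng, Song and Yin \cite{dsy23} study this combination for arbitrary order $p$. Their analysis assumes that the input noise and the sketching noise are small in spectral norm.

To apply such a guarantee, one has to bound the spectral norm of a random tensor. This tensor is usually an average of many centered terms. In an iterative or streaming algorithm, later terms may depend on earlier ones, so the sum is a martingale.

For matrices the problem is solved. Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. Call a sequence $T_1,\dots,T_M$ \emph{adaptive} if each $T_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. For adaptive symmetric $n\times n$ matrices with $\|T_t\|\le1$, the matrix Azuma inequality \cite{tro12} gives
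\begin{align}\label{eq:azuma}
\Pr\Big[\Big\|\sum_{t=1}^M\sigma_tT_t\Big\|\ge u\Big]\le 2n\cdot e^{-u^2/(8M)}.
\end{align}

For tensors, let $C(n,p)$ be the least number such that
\begin{align*}
\E\Big\|\sum_{t=1}^M\sigma_tT_t\Big\|\le C(n,p)\cdot\sqrt M
\end{align*}
for every $M$ and every adaptive sequence of symmetric tensors in $\R^{n^p}$ with $\|T_t\|\le1$. Then $C(n,2)=\Theta(\sqrt{\log n})$, while a net argument gives $C(n,p)=O(\sqrt{n\log p})$. Under the stronger assumption that a fixed matrix unfolding of each $T_t$ has norm at most one, Eq.~\eqref{eq:azuma} gives the factor $O(\sqrt{p\log n})$. This leads to the following question.
\begin{center}
\emph{Is $C(n,p)$ bounded by a polynomial in $p$ and $\log n$?}
\end{center}

\subsection{Our Result}

The answer is no. Throughout, $\log$ denotes the logarithm to base $2$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
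For each fixed $p\ge2$, there is an adaptive sequence of $N=\Omega_p((\log n)^{\lfloor\log p\rfloor})$ symmetric tensors in $\R^{n^p}$, each of spectral norm at most one, such that
\begin{align*}
\Big\|\sum_{t=1}^N\sigma_tT_t\Big\|\ge N/2\qquad\text{for every outcome of the signs.}
\end{align*}
Hence $C(n,p)=\Omega_p((\log n)^{\lfloor\log p\rfloor/2})$. For a suitable sequence of pairs $(n,p)$,
\begin{align*}
C(n,p)\ge 2^{\Omega((\log\log n^p)^2)},
\end{align*}
which exceeds every polynomial in $p$ and $\log n$.
\end{theorem}

The theorem has the following consequences (Corollary~\ref{cor:consequences}).
\begin{itemize}
\item \textbf{Tail bounds.} At order $p$, the factor $2n$ in Eq.~\eqref{eq:azuma} must be replaced by $e^{\Omega(N)}$. At order four this is $n^{\Omega(\log n)}$.
\item \textbf{Averaging noise.} Bringing the expected spectral norm of an average of bounded, conditionally centered errors below $\eta$ can take $\Omega(N/\eta^2)$ terms. For matrices, $O(\eta^{-2}\log n)$ terms suffice.
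\item \textbf{Entropy.} A function that is $1$-strongly convex in the tensor nuclear norm has range $\Omega(N)$ on the convex hull of the unit rank-one tensors. For matrices, the von Neumann entropy achieves range $\ln n$.
\item \textbf{Online algorithms.} Finding the top tensor eigenvector online incurs regret $\Omega(\sqrt{NM})$ over $M\ge N$ rounds, even with unlimited computation. For matrices, the regret is $O(\sqrt{M\log n})$ \cite{wk12}.
\end{itemize}

We also show that adaptivity alone causes the growth (Theorem~\ref{thm:fresh}). After shortening the sequence by a power of $\log\log n$, the same tensors with fresh signs have a sum of expected norm $O_p(\sqrt N)$, with no dimension factor.

Our results are lower bounds, and we have no matching upper bound. For fixed $p$ they are polylogarithmic in $n$, with an exponent that tends to infinity with $p$.

\subsection{Related work}

\paragraph{Tensor concentration.}
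The closest work concerns independent sums. Lata{\l}a \cite{lat06} bounded the norms of Gaussian tensor series. Bandeira, Gopi, Jiang, Lucca and Rothvoss \cite{bgj24} proved that the non-adaptive analogue of $C(n,p)$ is $O_p(n^{1/2-1/(2p)}\log n)$; see also \cite{ade25}, and \cite{boe24} for independent entries. A polylogarithmic bound at each fixed order is conjectured \cite[Conjecture 16]{bdl26}. We neither prove nor refute this conjecture. Theorem~\ref{thm:informal} shows that any proof that extends to martingales, as the proof of Eq.~\eqref{eq:azuma} does, must lose a power of $\log n$ that is unbounded in $p$. We know of no earlier lower bound with this feature.

\paragraph{Geometry of tensor norms.}
Bri\"et, Naor and Regev \cite{bnr12} used locally decodable codes to show that certain projective products of $\ell_q$ spaces have no finite cotype. The case of three Hilbert spaces was settled recently \cite{cot26}. Like \cite{bnr12}, we view tensors as decoders of a code. The property studied here is different, and our decoders are given the preceding bits of the message.

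\paragraph{Martingales and online learning.}
The link between martingale inequalities and uniform convexity is due to Pisier \cite{pis75}; see \cite{sst11} for its role in online learning. Our codes are shattered trees in the sense of \cite{rst15}. We derive the consequences above from such a tree by standard arguments, including the repetition argument of \cite{bps09}. The new part is the tree itself.

\paragraph{Sketching and random channels.}
Recursive sketches of tensor products appear in \cite{akk20}, and Gaussian maps are known to be nearly isometric on low-rank matrices \cite{cp11}. The Frobenius norm estimate in our Lemma~\ref{lem:sketch} is a version, with constant close to one, of the estimate behind Hastings's additivity counterexample \cite{has09,asw11}. We prove the version that we need.

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the construction, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} states the two key lemmas and the code that they produce. Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

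\section{Technique Overview}\label{sec:overview}

\paragraph{Martingales from codes.}
We encode $s\in\{\pm1\}^N$ by a unit vector $x_s$. The bit $s_t$ must be readable from $x_s$ by a polynomial of degree $p$ that is bounded on the whole unit ball. This polynomial may depend on $s_1,\dots,s_{t-1}$. Taking $s=\sigma$, every term of the martingale is then large at the same point $x_\sigma$. Quadratic polynomials can read about $\log n$ bits in this way, because each bit costs a constant factor in the dimension.

\paragraph{Storing a vector at the cost of a constant number of bits.}
Suppose that $a\in\R^d$ holds the later part of the message, and that we want to attach a unit vector $\phi\in\R^m$. The product $\phi\otimes a$ multiplies the dimension by $m$. We sketch this product to a vector $y$ of dimension $Kd$, where $K$ does not depend on $m$.

A reader who knows $\phi$ recovers $a$ by a linear map. A reader who knows neither vector applies the adjoint sketch and obtains an $m\times d$ matrix $X$. This matrix is far from $\phi a^\top$ in Frobenius norm. However, its noise is nearly isotropic, and $XX^\top-I/K$ is close to $\phi\phi^\top$. Moreover, $XX^\top-I/K$ has Frobenius norm at most about one for \emph{every} unit vector $y$, whether or not $y$ is a codeword.

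\paragraph{Recursion.}
We attach $\ell$ codewords of an inner code, one after another. The decoder of block $j$ knows the earlier blocks, so it removes them by a linear map. It then extracts the $j$-th inner codeword by a bounded quadratic map and runs the inner decoder. This multiplies the message length by $\ell$, doubles the degree, and changes the dimension parameter from $m$ to $K^\ell m^2$. For fixed $p$, we can repeat the step $\lfloor\log p\rfloor$ times with $\ell=\Omega_p(\log n)$.

The extraction returns $\phi\phi^\top$ rather than $\phi$, so we use rank-one matrices as codewords at every level. The squaring map $Y\mapsto Y^2$ fixes these codewords and sends the Frobenius ball into the trace norm ball. On that ball the extraction is a linear contraction.

\section{Preliminary}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. For a string $s$, let $s_{<t}=(s_1,\dots,s_{t-1})$. A \emph{form} is a real homogeneous polynomial $P$ on a finite-dimensional Euclidean space, and $\|P\|$ is the maximum of $|P|$ on the unit ball. Symmetric tensors $T\in\R^{n^p}$ correspond to forms of degree $p$ through $P(x)=T(x,\dots,x)$. The spectral norm is $\|T\|:=\|P\|$. The nuclear norm of a symmetric tensor $Z$ is $\|Z\|_*:=\max\langle T,Z\rangle$, where $T$ ranges over symmetric tensors with $\|T\|\le1$.

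For matrices, $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. We regard the space $\Sym^m$ of symmetric $m\times m$ matrices as a Euclidean space with norm $\|\cdot\|_F$. A matrix $V$ is an \emph{isometry} if $V^\top V=I$.

\begin{fact}[Banach \cite{ban38}]\label{fac:banach}
Every symmetric tensor $T$ of order $k$ satisfies $|T(x_1,\dots,x_k)|\le\|T\|\prod_{i=1}^k\|x_i\|_2$.
\end{fact}

Thus the spectral norm agrees with the injective norm used in \cite{bgj24}.

\section{Martingale Lower Bound for General Order \texorpdfstring{$p\ge2$}{p}}\label{sec:lower}

Algorithm~\ref{alg:code} describes our code, which has $\ell^i$ message bits at level $i$. The maps $V^{(i,j)}_\phi$ and $B^{(i,j)}$ come from Lemma~\ref{lem:sketch} and are fixed in advance.

\begin{algorithm}[!ht]
\caption{Encoder and sequential decoder}\label{alg:code}
\begin{algorithmic}[1]
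\Procedure{Encode}{$i,s$}
\State \textbf{if} $i=0$ \textbf{then return} $e_1$ when $s=+1$, and $e_2$ when $s=-1$
\State Split $s$ into blocks $s^{(1)},\dots,s^{(\ell)}$ of equal length
\State $\phi_j\gets\textsc{Encode}(i-1,s^{(j)})$ for $j\in[\ell]$
\State \textbf{return} $V^{(i,1)}_{\phi_1}\cdots V^{(i,\ell)}_{\phi_\ell}e_1$
\EndProcedure
\Procedure{Decode}{$i,w,Y$} \Comment{$w$ is the known prefix}
\State \textbf{if} $i=0$ \textbf{then return} $(Y_{11}-Y_{22})/\sqrt2$
\State Write $w=(s^{(1)},\dots,s^{(j-1)},v)$, where $v$ is shorter than a block
\State $\phi_h\gets\textsc{Encode}(i-1,s^{(h)})$ for $h<j$
\State $W\gets V^{(i,1)}_{\phi_1}\cdots V^{(i,j-1)}_{\phi_{j-1}}$
\State \textbf{return} $\textsc{Decode}(i-1,v,B^{(i,j)}(W^\top Y^2W))$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{definition}[Sequential code]\label{def:code}
An $(m,k,N,\delta)$-code consists of unit vectors $\phi_s\in\R^m$ for $s\in\{\pm1\}^N$, and forms $P_w$ of degree $k$ on $\Sym^m$ for all sign strings $w$ of length less than $N$, such that
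\begin{itemize}
\item $\|P_w\|\le1$ for all $w$;
\item $s_t\cdot P_{s_{<t}}(\phi_s\phi_s^\top)\ge\delta$ for all $s$ and all $t\in[N]$.
\end{itemize}
For $\kappa\ge1$, we say that the code has \emph{spread} $\kappa$ if, for every fixed $s$ and independent uniform signs $\tau_t$,
\begin{align*}
\E_\tau\Big\|\sum_{t=1}^N\tau_tP_{s_{<t}}\Big\|^2\le\kappa^2N.
\end{align*}
\end{definition}

The spread is needed only for the statement about fresh signs.

\subsection{Useful facts}

\begin{fact}\label{fac:lipschitz}
If $P$ is a form of degree $k$ and $x,y$ lie in the unit ball, then $|P(x)-P(y)|\le k\|P\|\cdot\|x-y\|_2$.
\end{fact}

\begin{fact}\label{fac:gram}
For matrices $F,F'$ of the same shape, $\|FF^\top-F'F'^\top\|_1\le(\|F\|_F+\|F'\|_F)\|F-F'\|_F$.
\end{fact}

\subsection{Sketching and composition}

\begin{lemma}[Sketch]\label{lem:sketch}
Assume the following conditions.
\begin{itemize}
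\item $m,q,d$ are positive integers with $d\ge m^2$.
\item $K=(300q^2)^4$ and $D=Kd$.
\end{itemize}
Then there are a linear map $B:\Sym^D\to\Sym^m$ and, for each unit vector $\phi\in\R^m$, an isometry $V_\phi\in\R^{D\times d}$ such that
\begin{enumerate}
\item $\|B(Y)\|_F\le\|Y\|_1$ for all $Y\in\Sym^D$;
\item $\|B(V_\phi aa^\top V_\phi^\top)-\phi\phi^\top\|_F\le1/q$ for all unit vectors $\phi\in\R^m$ and $a\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Composition]\label{lem:compose}
Assume the following conditions.
\begin{itemize}
\item An $(m,k,N,\delta)$-code is given.
\item $\ell,q$ are positive integers and $K=(300q^2)^4$.
\end{itemize}
Then,
\begin{enumerate}
\item there is a $(K^\ell m^2,\,2k,\,\ell N,\,\delta-k/q)$-code;
\item if the given code has spread $\kappa$ and $q^2\ge\ell$, the new code has spread $5k\kappa$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:code}
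Assume the following conditions.
\begin{itemize}
\item $p\ge2$, $\ell\ge1$ and $q\ge5p$ are integers.
\item $\log n\ge40p\ell\log q$.
\item $N=\ell^{\lfloor\log p\rfloor}$.
\end{itemize}
Then there are unit vectors $x_s\in\R^n$ for $s\in\{\pm1\}^N$, and symmetric tensors $A_w\in\R^{n^p}$ for sign strings $w$ of length less than $N$, such that
\begin{enumerate}
\item $\|A_w\|\le1$ for all $w$;
\item $s_t\cdot A_{s_{<t}}(x_s,\dots,x_s)\ge1/2$ for all $s$ and all $t\in[N]$;
\item if $q^2\ge\ell$, then $\E_\tau\|\sum_{t=1}^N\tau_tA_{s_{<t}}\|\le p^{2+(\log p)/2}\sqrt N$ for every $s$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Each doubling of the order lets adaptive noise grow linearly for another factor of $\log n$ steps. No martingale inequality for the spectral norm can therefore have a dimension factor $\poly(p,\log n)$ in expectation.

Two questions remain. Is $C(n,p)$ polylogarithmic for each fixed $p$, and if so, is the exponent $\Theta(\log p)$? Do independent sums admit a bound $\poly(p,\log n)$? A positive answer to the second question would separate independent from adaptive noise superpolynomially, whereas for matrices the two worst-case bounds agree up to a constant.

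\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:prelim} collects standard tools. Section~\ref{app:analysis} proves Lemma~\ref{lem:compose}. Section~\ref{app:combine} proves Theorem~\ref{thm:code} and the main results. Section~\ref{app:sketch} proves Lemma~\ref{lem:sketch}, using only Section~\ref{app:prelim}.

\section{Preliminary}\label{app:prelim}

\subsection{Basic Facts}

\begin{proof}[Proof of Fact~\ref{fac:lipschitz}]
Let $T$ be the symmetric tensor of $P$. Replace the arguments of $T(x,\dots,x)$ by $y$ one at a time. By Fact~\ref{fac:banach}, each of the $k$ replacements changes the value by at most $\|P\|\cdot\|x-y\|_2$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fac:gram}]
Write the difference as $F(F-F')^\top+(F-F')F'^\top$, and apply $\|GH^\top\|_1\le\|G\|_F\|H\|_F$ to both terms.
\end{proof}

\begin{fact}[Nets, see \cite{ver18}]\label{fac:nets}
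The following statements hold.
\begin{itemize}
\item The unit sphere of $\R^D$ has a subset of size at most $9^D$ on which every quadratic form attains at least half of its maximum absolute value on the sphere.
\item An origin-symmetric convex body in $\R^h$ has a subset of size at most $5^h$ on which every linear form attains at least half of its maximum absolute value on the body.
\end{itemize}
\end{fact}

These subsets are a Euclidean $1/4$-net and a $1/2$-net in the norm defined by the body.

\subsection{Probability Facts}

\begin{fact}[Gordon \cite{gor88}]\label{fac:gordon}
Let $\mathcal X$ be a closed subset of the unit sphere of $\R^h$. Let $\omega=\E\max_{x\in\mathcal X}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. If $G\in\R^{D\times h}$ has independent $\mathcal N(0,1)$ entries, then with probability at least $1-2e^{-u^2/2}$,
\begin{align*}
\sqrt D-1-\omega-u\le\|Gx\|_2\le\sqrt D+\omega+u\qquad\text{for all }x\in\mathcal X.
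\end{align*}
Also, $\E\|G\|_\op\le\sqrt D+\sqrt h$.
\end{fact}

\begin{fact}[Weighted chi-square bound, cf.\ \cite{lm00}]\label{fac:chi}
For independent standard Gaussians $g_i$, a real vector $c$, and $u>0$,
\begin{align*}
\Pr\Big[\Big|\sum_ic_i(g_i^2-1)\Big|>2\|c\|_2\sqrt u+2\|c\|_\infty u\Big]\le2e^{-u}.
\end{align*}
\end{fact}

The weights may have either sign, since $\ln\E e^{z(g_i^2-1)}\le z^2/(1-2|z|)$ for $|z|<1/2$.

\begin{fact}[Khintchine's inequality \cite{sza76}]\label{fac:khintchine}
Independent uniform signs satisfy $\E|\sigma_1+\dots+\sigma_b|\ge\sqrt{b/2}$.
\end{fact}

\section{More Analysis}\label{app:analysis}

Let $\{\phi_s\},\{P_v\}$ be the code given in Lemma~\ref{lem:compose}. We first define the new code.

\begin{definition}\label{def:new}
For $0\le j\le\ell$, let $n_j=K^{\ell-j}m^2$. For $j\in[\ell]$, apply Lemma~\ref{lem:sketch} with $d=n_j$ to get $V^{(j)}_\phi\in\R^{n_{j-1}\times n_j}$ and $B^{(j)}:\Sym^{n_{j-1}}\to\Sym^m$.

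For a message $s=(s^{(1)},\dots,s^{(\ell)})$ with blocks of length $N$, write $\phi_j=\phi_{s^{(j)}}$ and define
\begin{align*}
W_0:=I,\qquad W_j:=W_{j-1}V^{(j)}_{\phi_j},\qquad \psi_s:=W_\ell e_1,\qquad Q_j(Y):=B^{(j)}(W_{j-1}^\top Y^2W_{j-1}).
\end{align*}
For a prefix $w=(s^{(1)},\dots,s^{(j-1)},v)$ with $v$ of length less than $N$, define $P'_w:=P_v\circ Q_j$.
\end{definition}

The matrix $W_{j-1}$ depends only on the first $j-1$ blocks, so $P'_w$ depends only on $w$. Each $W_j$ is an isometry, so $\psi_s\in\R^{n_0}$ is a unit vector.

\subsection{Part 1 of Lemma~\ref{lem:compose}}

\begin{proof}
The map $Q_j$ is homogeneous of degree two. Hence $P'_w$ is a form of degree $2k$ on $\Sym^{n_0}$.

\textbf{Bounding the norm.} For $\|Y\|_F\le1$, we have
\begin{align}\label{eq:Q}
\|Q_j(Y)\|_F\le\|W_{j-1}^\top Y^2W_{j-1}\|_1=\|W_{j-1}^\top Y\|_F^2\le1,
\end{align}
where the first step is Part 1 of Lemma~\ref{lem:sketch}, the second step holds because the matrix is positive semidefinite, and the last step holds because $W_{j-1}$ is an isometry. Since $\|P_v\|\le1$, we get $\|P'_w\|\le1$.

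\textbf{Bounding the margin.} Let $Y=\psi_s\psi_s^\top$, so that $Y^2=Y$. We have
\begin{align*}
W_{j-1}^\top\psi_s=V^{(j)}_{\phi_j}a,\qquad\text{where }a=V^{(j+1)}_{\phi_{j+1}}\cdots V^{(\ell)}_{\phi_\ell}e_1
\end{align*}
is a unit vector. Part 2 of Lemma~\ref{lem:sketch} gives $\|Q_j(Y)-\phi_j\phi_j^\top\|_F\le1/q$. For the $t$-th bit of block $j$, put $v=s^{(j)}_{<t}$. Then
\begin{align*}
s^{(j)}_tP'_w(Y)\ge s^{(j)}_tP_v(\phi_j\phi_j^\top)-k/q\ge\delta-k/q,
\end{align*}
where the first step uses Fact~\ref{fac:lipschitz} and Eq.~\eqref{eq:Q}, and the second step uses the margin of the given code.
\end{proof}

\subsection{Part 2 of Lemma~\ref{lem:compose}}

\begin{proof}
Fix $s$. With independent uniform signs $\tau_{j,t}$, define
\begin{align*}
R_j:=\sum_{t=1}^N\tau_{j,t}P_{s^{(j)}_{<t}},\qquad z_j:=R_j(\phi_j\phi_j^\top).
\end{align*}
We have to bound the norm of $\sum_jR_j\circ Q_j$. By assumption, $\E\|R_j\|^2\le\kappa^2N$. The variables $z_j$ are independent and centered, and $\E z_j^2\le N$.

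Fix $Y$ with $\|Y\|_F\le1$, and put $\mu_j=\|W_j^\top Y\|_F^2$. Then $1\ge\mu_0\ge\dots\ge\mu_\ell\ge0$. We claim that
\begin{align}\label{eq:leak}
\|Q_j(Y)-\mu_j\phi_j\phi_j^\top\|_F\le1/q+2\sqrt{\mu_{j-1}-\mu_j}.
\end{align}
To see this, let $V=V^{(j)}_{\phi_j}$, $F=W_{j-1}^\top Y$ and $F'=VV^\top F$. Since $VV^\top$ is an orthogonal projection,
\begin{align*}
\|F\|_F^2=\mu_{j-1},\qquad\|F'\|_F^2=\mu_j,\qquad\|F-F'\|_F^2=\mu_{j-1}-\mu_j.
\end{align*}
Fact~\ref{fac:gram} and Part 1 of Lemma~\ref{lem:sketch} show that $Q_j(Y)=B^{(j)}(FF^\top)$ is within $2\sqrt{\mu_{j-1}-\mu_j}$ of $B^{(j)}(F'F'^\top)$. The matrix $F'F'^\top$ is a nonnegative combination, of total weight $\mu_j$, of matrices $Vaa^\top V^\top$ with $\|a\|_2=1$. By Part 2 of Lemma~\ref{lem:sketch}, its image under $B^{(j)}$ is within $1/q$ of $\mu_j\phi_j\phi_j^\top$. This proves Eq.~\eqref{eq:leak}.

It follows that
\begin{align*}
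\Big|\sum_{j=1}^\ell R_j(Q_j(Y))\Big|
\le&~\Big|\sum_{j=1}^\ell\mu_j^kz_j\Big|+k\sum_{j=1}^\ell\|R_j\|\big(1/q+2\sqrt{\mu_{j-1}-\mu_j}\big)\\
\le&~\max_{i\in[\ell]}\Big|\sum_{j=1}^iz_j\Big|+3k\Big(\sum_{j=1}^\ell\|R_j\|^2\Big)^{1/2},
\end{align*}
where the first step uses Fact~\ref{fac:lipschitz}, Eq.~\eqref{eq:leak} and homogeneity. The second step uses summation by parts for the first term, and the Cauchy--Schwarz inequality with $\sqrt\ell/q\le1$ for the second term.

The last expression does not depend on $Y$. By Doob's maximal inequality, its $L_2$ norm is at most
\begin{align*}
2\sqrt{\ell N}+3k\kappa\sqrt{\ell N}\le5k\kappa\sqrt{\ell N}.
\end{align*}
Thus the new code has spread $5k\kappa$.
\end{proof}

\section{Combine}\label{app:combine}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $L=\lfloor\log p\rfloor$ and $K=(300q^2)^4$.

\textbf{Base case.} The vectors $\phi_{+1}=e_1$, $\phi_{-1}=e_2$ and the form $(Y_{11}-Y_{22})/\sqrt2$ give a $(2,1,1,1/\sqrt2)$-code of spread $1$.

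\textbf{Iteration.} Apply Lemma~\ref{lem:compose} $L$ times. We obtain an $(m,k,N,\delta)$-code with $k=2^L$, $N=\ell^L$ and
\begin{align*}
\delta=\frac1{\sqrt2}-\frac{2^L-1}{q}\ge\frac1{\sqrt2}-\frac15>\frac12.
\end{align*}
Each application doubles $\log m$ and adds $\ell\log K$. Hence
\begin{align*}
\log m=2^L+(2^L-1)\ell\log K\le p\,(1+8\ell\log(18q))\le20p\ell\log q,
\end{align*}
where the second step uses $K\le(18q)^8$ and the last step uses $q\ge10$. Therefore $n\ge m^2\ge\dim\Sym^m+1$. If $q^2\ge\ell$, the code has spread
\begin{align*}
5^L2^{L(L-1)/2}\le4^L2^{L^2/2}\le p^{2+(\log p)/2}.
\end{align*}

\textbf{Padding to order $p$ and dimension $n$.} Identify $\R^n$ isometrically with $\Sym^m\oplus\R\oplus\R^{n'}$. Let $\gamma>0$ be the maximum of $\alpha^k\beta^{p-k}$ over $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, where $0^0=1$. Fix a maximizer $(\alpha,\beta)$. For a form $P$ of degree $k$ on $\Sym^m$, define
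\begin{align*}
\wh P(Y,z,y):=P(Y)z^{p-k}/\gamma,\qquad x_s:=(\alpha\phi_s\phi_s^\top,\beta,0).
\end{align*}
The map $P\mapsto\wh P$ is linear and preserves norms. The vector $x_s$ has norm one, and $\wh P(x_s)=P(\phi_s\phi_s^\top)$. The symmetric tensors $A_w$ of the forms $\wh P_w$ therefore have all three properties.
\end{proof}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Assume the following conditions.
\begin{itemize}
\item $p\ge2$ and $\log n\ge140p\log p$.
\item $N=\big\lfloor\frac{\log n}{140p\log p}\big\rfloor^{\lfloor\log p\rfloor}$.
\end{itemize}
Then for every $M\ge1$ there is an adaptive sequence of symmetric tensors $T_1,\dots,T_M\in\R^{n^p}$ with $\|T_t\|\le1$ such that the random variable
\begin{align*}
\Gamma:=\max_{\|x\|_2=1}\sum_{t=1}^M\sigma_tT_t(x,\dots,x)
\end{align*}
has the following properties.
\begin{enumerate}
\item If $M\le N$, then $\Gamma\ge M/2$ for every outcome of the signs.
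\item If $M>N$, then $\E\Gamma\ge\sqrt{NM}/4$.
\end{enumerate}
In particular, $C(n,p)\ge\sqrt N/2$. If $p=2^L$ with $L\ge11$ and $\log n=140p^2L$, then
\begin{align*}
C(n,p)\ge\tfrac12\cdot2^{(\log\log n^p)^2/32}.
\end{align*}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:code} with $q=5p$ and $\ell=\lfloor\log n/(140p\log p)\rfloor$. Its condition on $n$ holds because $40\log(5p)\le140\log p$.

\textbf{Proof of Part 1.} Let $T_t=A_{\sigma_{<t}}$. Extend $\sigma$ arbitrarily to a string $s$ of length $N$. At $x=x_s$, each of the $M$ terms is at least $1/2$.

\textbf{Proof of Part 2.} Let $b=\lfloor M/N\rfloor$, so that $b\ge M/(2N)$. Divide the first $bN$ steps into $N$ consecutive groups of size $b$. Let $S_i$ be the sum of the signs in group $i$. Put $s_i=+1$ if $S_i\ge0$, and $s_i=-1$ otherwise. Use the tensor $A_{s_{<i}}$ throughout group $i$, and the zero tensor after step $bN$. This sequence is adaptive, and
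\begin{align*}
\E\Gamma\ge\frac12\sum_{i=1}^N\E|S_i|\ge\frac N2\sqrt{b/2}\ge\frac{\sqrt{NM}}4,
\end{align*}
where the first step evaluates the sum at $x_s$ and the second step is Fact~\ref{fac:khintchine}.

\textbf{Bounds on $C(n,p)$.} Part 1 with $M=N$ gives $C(n,p)\ge\sqrt N/2$. For the stated pairs $(n,p)$, we have $\ell=p$ and $N=2^{L^2}$. Also $\log\log n^p=3L+\log(140L)\le4L$, which gives the last bound.
\end{proof}

\begin{corollary}\label{cor:consequences}
Let $n,p,N$ be as in Theorem~\ref{thm:main}. Then the following statements hold.
\begin{enumerate}
\item Suppose that $\Pr[\|\sum_{t=1}^M\sigma_tT_t\|\ge u]\le Fe^{-cu^2/M}$ for all $M$, all $u>0$, and all adaptive sequences of symmetric tensors with $\|T_t\|\le1$. Then $F\ge e^{cN/4}$.
\item Let $0<\eta<1/2$ and $M<N/(16\eta^2)$. There are symmetric martingale differences $E_1,\dots,E_M$ with $\|E_t\|\le1$ and $\E\|\frac1M\sum_tE_t\|>\eta$.
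\item Let $\Phi$ be a real function on $\mathrm{conv}\{x^{\otimes p}:\|x\|_2=1\}$ such that, for all $Z,Z'$,
\begin{align*}
\tfrac12\Phi(Z)+\tfrac12\Phi(Z')\ge\Phi\big(\tfrac12(Z+Z')\big)+\tfrac18\|Z-Z'\|_*^2.
\end{align*}
Then $\sup\Phi-\inf\Phi\ge N/8$.
\item Suppose that in each of $M\ge N$ rounds an algorithm picks a unit vector $u_t$, then sees a symmetric tensor $G_t$ with $\|G_t\|\le1$, and gains $G_t(u_t,\dots,u_t)$. On some fixed sequence, its expected regret against the best unit vector is at least $\sqrt{NM}/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part 1, take $M=N$ and $u=N/2$. By Theorem~\ref{thm:main}, the probability equals one. For Part 2, take $E_t=\sigma_tT_t$. The expected norm of the average is at least $1/2$ if $M\le N$, and at least $\sqrt{N/M}/4$ otherwise.

For Part 3, let $Z_w$ be the average of $x_s^{\otimes p}$ over all $s$ that extend $w$. If $w$ has length less than $N$, then $Z_w$ is the midpoint of $Z_{(w,+1)}$ and $Z_{(w,-1)}$. Theorem~\ref{thm:code} gives
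\begin{align*}
\|Z_{(w,+1)}-Z_{(w,-1)}\|_*\ge\langle A_w,Z_{(w,+1)}-Z_{(w,-1)}\rangle\ge1.
\end{align*}
So one of the two extensions increases $\Phi$ by at least $1/8$. Start from the empty string and repeat this $N$ times.

For Part 4, let $G_t=\sigma_tT_t$. The sign $\sigma_t$ is independent of $(u_t,T_t)$, so the expected gain is zero. The best fixed vector gains $\Gamma$, and $\E\Gamma\ge\sqrt{NM}/4$. Some outcome of the signs achieves at least this average regret.
\end{proof}

\begin{theorem}[Fresh signs]\label{thm:fresh}
Assume the following conditions.
\begin{itemize}
\item $p\ge2$, $n\ge4$ and $\log n\ge80p\log\log n$.
\item $N=\big\lfloor\frac{\log n}{80p\log\log n}\big\rfloor^{\lfloor\log p\rfloor}$.
\end{itemize}
Then there is an adaptive sequence of symmetric tensors $T_t\in\R^{n^p}$ with $\|T_t\|\le1$ such that, for every outcome of $\sigma$ and for independent uniform signs $\tau_t$,
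\begin{align*}
\Big\|\sum_{t=1}^N\sigma_tT_t\Big\|\ge N/2\qquad\text{and}\qquad\E_\tau\Big\|\sum_{t=1}^N\tau_tT_t\Big\|\le p^{2+(\log p)/2}\sqrt N.
\end{align*}
\end{theorem}

\begin{proof}
Let $q=\lceil\log n\rceil$ and $\ell=\lfloor\log n/(80p\log\log n)\rfloor$. Then $q\ge5p$, $q\ge\ell$ and $\log q\le2\log\log n$. Apply Theorem~\ref{thm:code} and put $T_t=A_{\sigma_{<t}}$.
\end{proof}

\section{Analysis of the Sketch}\label{app:sketch}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $\theta=1/(300q^2)$ and $r=\theta^{-2}$. Then $r$ is an integer and $D=r^2d$.

Let $S_1,\dots,S_m\in\R^{D\times d}$ have independent $\mathcal N(0,1/D)$ entries. Define $\mathcal S:\R^{m\times d}\to\R^D$ by $\mathcal S(H)=\sum_\alpha S_\alpha h_\alpha$, where $h_\alpha^\top$ is row $\alpha$ of $H$. Define the linear map $\wt B:\Sym^D\to\Sym^m$ by
\begin{align*}
\wt B(Y)_{\alpha\beta}:=\tr(S_\alpha^\top YS_\beta)-\frac dD\tr(Y)\cdot\mathbf 1[\alpha=\beta].
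\end{align*}
For a unit vector $y\in\R^D$, let $X=\mathcal S^*(y)$ be the $m\times d$ matrix with rows $y^\top S_\alpha$. Then
\begin{align}\label{eq:B}
\wt B(yy^\top)=XX^\top-\theta^4I.
\end{align}

\textbf{Step 1: low-rank matrices.} Let $\mathcal X$ be the set of $H\in\R^{m\times d}$ with $\|H\|_F=1$ and rank at most $r$. Every such $H$ has $\|H\|_1\le\sqrt r$. Thus the quantity $\omega$ in Fact~\ref{fac:gordon} is at most $\sqrt r(\sqrt m+\sqrt d)\le2\sqrt{rd}$. Apply that fact with $u=2$. With probability greater than $0.7$,
\begin{align}\label{eq:rip}
\big|\|\mathcal S(H)\|_2-1\big|\le\frac{2\sqrt{rd}+3}{\sqrt D}\le5\theta\qquad\text{for all }H\in\mathcal X.
\end{align}

\textbf{Step 2: test matrices with small eigenvalues.} Let
\begin{align*}
\mathcal K:=\{\Lambda\in\Sym^m:\|\Lambda\|_F\le1,\ \|\Lambda\|_\op\le\theta\}.
\end{align*}
Fix a unit vector $y$, and fix $\Lambda\in\mathcal K$ with eigenvalues $\lambda_\alpha$. The entries of $X$ are independent $\mathcal N(0,1/D)$ variables. By rotation invariance, $\langle\wt B(yy^\top),\Lambda\rangle$ has the distribution of
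\begin{align*}
\frac1D\sum_{\alpha=1}^m\sum_{i=1}^d\lambda_\alpha(g_{\alpha i}^2-1).
\end{align*}
The weight vector $c$ satisfies $\|c\|_2\le\sqrt d/D$ and $\|c\|_\infty\le\theta/D$. By Fact~\ref{fac:chi} with $u=9D$, the absolute value of the sum is at most $6\theta^2+18\theta\le24\theta$, except with probability $2e^{-9D}$.

Take a union bound over the two sets in Fact~\ref{fac:nets}. Since $m^2\le D$, the failure probability is at most
\begin{align*}
2\cdot5^{m^2}9^De^{-9D}\le2(45e^{-9})^D<0.02.
\end{align*}
The expression $\langle\wt B(yy^\top),\Lambda\rangle$ is linear in $\Lambda$ and a quadratic form in $y$. Passing from each net to the full set loses a factor of two, so
\begin{align}\label{eq:flat}
|\langle\wt B(yy^\top),\Lambda\rangle|\le96\theta\qquad\text{for all unit }y\text{ and all }\Lambda\in\mathcal K.
\end{align}
From now on, fix matrices $S_\alpha$ for which Eq.~\eqref{eq:rip} and Eq.~\eqref{eq:flat} both hold.

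\textbf{Proof of Part 1.} Let $y$ be a unit vector, and let $\Lambda\in\Sym^m$ satisfy $\|\Lambda\|_F\le1$. Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ keeps the eigenvalues of absolute value greater than $\theta$. Then $\Lambda_2\in\mathcal K$, the rank of $\Lambda_1$ is at most $r$, and $|\tr\Lambda_1|\le\sqrt r$.

Let $\Pi$ be the orthogonal projection onto the range of $\Lambda_1$. If $\Pi X\ne0$, then $H=\Pi X/\|\Pi X\|_F$ lies in $\mathcal X$, and
\begin{align*}
\|\Pi X\|_F=\langle X,H\rangle=\langle y,\mathcal S(H)\rangle\le1+5\theta.
\end{align*}
The same bound is trivial if $\Pi X=0$. Therefore
\begin{align*}
|\langle\wt B(yy^\top),\Lambda\rangle|
\le&~\|\Pi X\|_F^2+\theta^4\sqrt r+96\theta\\
\le&~(1+5\theta)^2+\theta^3+96\theta\\
\le&~1+132\theta,
\end{align*}
where the first step uses Eq.~\eqref{eq:B}, $\|\Lambda_1\|_\op\le1$ and Eq.~\eqref{eq:flat}, the second step uses the preceding bound, and the last step uses $\theta\le1$.

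Define $B:=\wt B/(1+132\theta)$. Maximizing over $\Lambda$ gives $\|B(yy^\top)\|_F\le1$ for all unit $y$. Part 1 follows from the spectral decomposition of $Y$.

\textbf{Proof of Part 2.} For a unit vector $\phi$, let $U_\phi=\sum_\alpha\phi_\alpha S_\alpha$, so that $U_\phi a=\mathcal S(\phi a^\top)$. By Eq.~\eqref{eq:rip}, all singular values of $U_\phi$ are at least $1-5\theta>0$. Take the polar decomposition $U_\phi=V_\phi R_\phi$. Here $V_\phi$ is an isometry and $R_\phi\succeq(1-5\theta)I$.

For a unit vector $a$, put $y=V_\phi a$. Then $X^\top\phi=U_\phi^\top y=R_\phi a$. By Eq.~\eqref{eq:B},
\begin{align*}
\langle B(yy^\top),\phi\phi^\top\rangle=\frac{\|R_\phi a\|_2^2-\theta^4}{1+132\theta}\ge\frac{1-11\theta}{1+132\theta}\ge1-143\theta.
\end{align*}
Both matrices in this inner product have Frobenius norm at most one. Hence
\begin{align*}
\|B(yy^\top)-\phi\phi^\top\|_F^2\le2-2(1-143\theta)=286\theta\le1/q^2,
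\end{align*}
which proves Part 2.
\end{proof}

\end{document}
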